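# Localization of Unknown Forced Inputs Without Left Invertibility: Two Sensors for Many Broadband Sources in Random Multimode Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for locating $s$ arbitrary inputs among $m$ candidate channels of a linear system rest on left invertibility, and so require at least $s$ sensors. We show that two sensors can suffice for arbitrarily large $s$. The input matrix is Gaussian. The state and sensor matrices are fixed, resolve $K$ frequencies, and have a small correlation between mirror frequencies. Each source supplies an average share $\eta$ of the spectrum, and boundary terms and measurement noise are small. For a fixed number $p\ge2$ of sensors, as $m\to\infty$ and $\eta\to0$ with $s/\eta=m^{o(1)}$, a normalized correlation estimator succeeds once $\binom p2K\eta^2$ exceeds $\log m$ by any fixed factor. For every choice of waveforms with these shares, it finds the sources exactly at all but a vanishing fraction of placements. The waveforms may be coherent or designed from the system matrices, and isotropic Gaussian process noise is allowed. The threshold, including its constant, is sharp for periodically forced delay lines, and no system admits such a guarantee with one sensor. We also give finite-sample bounds for arbitrary disturbances and waveforms that are independent of the input matrix, and a checkable condition for a given noise-free system.

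## I. Introduction

A malfunctioning controller can drive oscillations across a large power network, and the usual remedy is to find the device and disconnect it. Sensors are scarce, the injected waveform is unknown, and several devices may act together. The basic design question is how many sensors are needed to locate $s$ sources among $m$ candidates.

Anguluri, Sankar, and Kosut [1] gave guarantees for a group LASSO estimator that recovers the locations, the waveforms, and the initial state. They require the active subsystem to be left invertible, which forces $p\ge s$ sensors, and they impose a mutual incoherence condition. In their random experiments that condition first held at $p=s+1$. They left its relation to the number of sensors open.

An operator who wants to disconnect a source does not need its waveform. We show that dropping this demand can remove the dependence of the sensor count on $s$. When $p\le s$, any $p$ locations can typically reproduce the record, so goodness of fit says nothing about the sources. However, the *direction* of the sensor vector at each frequency leans slightly toward the signature of every active source. This bias is present for all amplitudes and phases, and a system with many modes lets us accumulate it. For $s$ equally strong sources, a Gaussian input matrix, and $K$ resolvable frequencies, the resulting threshold is

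$$
\binom p2\,K\;=\;s^2\log m . \tag{1}
$$

Thus sensor pairs and frequencies can be traded for each other, down to a single pair of sensors.

*Paper Contributions:* The system matrices are known throughout.

1. We prove localization above (1) for any fixed $p\ge2$ (Theorem 4). The result is asymptotic. It assumes a Gaussian input matrix, many more candidates than sources, and small mirror correlation, boundary terms, and measurement noise. It holds for all waveforms at once, including those chosen with full knowledge of the system. For each choice, a vanishing fraction of placements is excluded.
2. We prove that one sensor fails for every system. We also show that no estimator has vanishing error below (1) for periodically forced delay lines with $\log s=o(\log m)$ (Theorem 5 and Corollary 6).
3. For waveforms and disturbances independent of the Gaussian input matrix, we give finite-sample bounds that need no noise model (Theorem 7).
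4. For a given noise-free system without boundary terms, we give a frequency-domain incoherence condition that is checked by one eigenvalue computation (Theorem 8). It is quantitatively weaker than (1), but it can also hold with two sensors.

*Related Literature:* Identification of sparse attacks and inputs is studied in [2]–[5]. In particular, recovering every $s$-sparse input requires left invertibility on every set of $2s$ channels [5]. Sun [6] treats one sinusoidal source. He observes that only the complex line spanned by its signature is informative, so that one phasor cannot locate it. We use the same projective viewpoint.

The closest work is by Ramesh, Murthy, and Tyagi [7], [8], who discovered the order $(s/p)^2\log m$ for the number of samples in static support recovery with $p<s$. Our estimator is a normalized and centered relative of theirs. They draw a fresh sensing matrix for each sample, and their signals are independent of these matrices. They need $p\ge(\log s)^2$ for random signals, or $p\gtrsim\log m$ and a bounded amplitude ratio for deterministic signals. Here one system produces all the frequency responses, and the waveforms may be designed against it. Covariance methods with a fixed matrix locate up to order $p^2$ uncorrelated sources [9].

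Frequency averaging and amplitude normalization are classical in matched-field processing and delay estimation [10], [11]. Two microphones can separate sources that are disjoint in time and frequency [12]. Simulations in [13] locate sources with one antenna when the waveforms lie in a small known subspace. We assume neither structure.

The link between support recovery and channel coding appears in [15]. Our order of quantifiers, and the symmetrization argument for one sensor, come from the theory of arbitrarily varying channels [14]. We control dependence across frequencies with the Brascamp–Lieb inequality [16], in the spirit of the tail bounds for read-$k$ families [17].

*Mathematical Notation:* The symbols $X^{\mathsf T}$ and $X^*$ denote the transpose and the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $[m]=\{1,\dots,m\}$, and $\mathcal{CN}$ for the circular complex Gaussian law. For $y\in\mathbb C^p$, let $\Pi(y)=yy^*/\|y\|^2$, with $\Pi(0)=I/p$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

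## II. Problem Setup and Preliminaries

We express a finite record as a family of frequency snapshots and then define the estimator.

### A. Linear dynamics under sparse forced inputs

A *placement* is an ordered tuple $J=(j_1,\dots,j_s)$ of distinct indices in $[m]$, and $S$ is its underlying set. For $k=0,\dots,N-1$, consider

$$
x[k+1]=Ax[k]+\sum_{i=1}^s b_{j_i}u_i[k]+w[k],\qquad y[k]=Cx[k]+v[k]. \tag{2}
$$

Here $x[k]\in\mathbb R^n$, $y[k]\in\mathbb R^p$, and $B=[b_1,\dots,b_m]$. The placement, the waveforms $u_i$, and $x[0]$ are unknown. The process noise is $w[k]=\sqrt q\,\tilde w[k]$, where $q\ge0$ and the $\tilde w[k]\sim\mathcal N(0,I_n)$ are independent of each other, of $B$, and of $J$. The sequence $v$ is arbitrary and can absorb the response to any further disturbance.

For a sequence $f$, write $f(z)=\sum_{k=0}^{N-1}f[k]z^{-k}$. Let $H(z)=C(zI-A)^{-1}$. The user selects a probability measure $\nu$ on finitely many nonzero complex frequencies at which $H$ is defined and has full row rank. Set

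$$
W=(HH^*)^{-1/2},\qquad U=WH,\qquad g_j(z)=U(z)b_j,\qquad Y(z)=W(z)y(z).
$$

Thus $UU^*=I$, and $g_j$ is the whitened signature of location $j$. Transforming (2) gives the exact identity

$$
Y(z)=\sum_{i=1}^s u_i(z)g_{j_i}(z)+\sigma(z)g_0(z)+d(z)+e(z). \tag{3}
$$

The noise terms are $\sigma(z)^2=q\sum_k|z|^{-2k}$ and $g_0(z)=U(z)\tilde w(z)/(\sum_k|z|^{-2k})^{1/2}$. The remaining terms satisfy

$$
d(z)+e(z)=U(z)\big(z\,x[0]-z^{1-N}x[N]\big)+W(z)v(z). \tag{4}
$$

The split in (4) is used only in the analysis. The part $d$ is deterministic and may be large. The part $e$ will be small but may depend on the sources.

Let $\rho(z)^2=\sigma(z)^2+\sum_i|u_i(z)|^2$. The *spectral share* of source $i$ is

$$
\eta_i=\int\frac{|u_i(z)|^2}{\rho(z)^2+\|d(z)\|^2/(p-1)}\,d\nu(z), \tag{5}
$$

with $0/0=0$. Without disturbances, sources with equal nonvanishing magnitude spectra have $\eta_i=1/s$. This is so even when their waveforms are identical.

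### B. A normalized correlation estimator

For $p\ge2$ and a threshold $\lambda>0$, define

$$
\phi(g,y)=\frac{g^*\big(\Pi(y)-I/p\big)g}{p-1},\qquad
\hat\eta_j=\int\phi\big(g_j(z),Y(z)\big)\,d\nu(z),\qquad
\hat S=\{j:\hat\eta_j>\lambda\}. \tag{6}
$$

Given the snapshots and signatures, this takes $O(mp)$ operations per frequency. It estimates neither the waveforms nor the state.

## III. Frequency Diversity and Mirror Incoherence

All the snapshots in (3) involve the same matrix $B$, so they are dependent. This section quantifies how many independent observations they are worth.

Let $P(z)$ be the orthogonal projector of $\mathbb R^n$ onto the span of the rows of $\operatorname{Re}H(z)$ and $\operatorname{Im}H(z)$. The signature $g_j(z)$ depends only on $P(z)b_j$.

**Definition 1** (*Frequency diversity*). The pair $(A,C)$ resolves $K$ frequencies under $\nu$ if $\int P(z)\,d\nu(z)\preceq I/K$.

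Any smaller $K$ also satisfies the definition. Its use is explained by the next lemma, in which the right side equals the left side for $K$ independent, equally weighted frequencies.

**Lemma 1.** Suppose that $(A,C)$ resolves $K$ frequencies. Let $\xi_1,\dots,\xi_r$ be independent $\mathcal N(0,I_n)$ vectors, and let $\psi_z$ be a real function of $(P(z)\xi_1,\dots,P(z)\xi_r)$. Then

$$
\mathbb E\exp\Big(K\!\int\psi_z\,d\nu\Big)\le\exp\Big(K\!\int\log\mathbb E e^{\psi_z}\,d\nu\Big). \tag{7}
$$

*Proof.* We use the geometric Brascamp–Lieb inequality of Ball and Barthe; see [16]. If orthogonal projectors $P_l$ and weights $c_l>0$ satisfy $\sum c_lP_l=I$, then $\int\prod f_l(P_lx)^{c_l}dx\le\prod(\int f_l)^{c_l}$ for nonnegative functions $f_l$ on their ranges. Taking $f_l$ to be $F_l$ times the standard Gaussian density gives $\mathbb E\prod F_l^{c_l}\le\prod(\mathbb EF_l)^{c_l}$. This remains true if $\sum c_lP_l\preceq I$, because we can add rank-one projectors with $F_l=1$. Apply it with the projectors $I_r\otimes P(z)$, the weights $K\nu(\{z\})$, and $F_z=e^{\psi_z}$. ∎

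Because the system is real, its responses at $z$ and at the mirror frequency $\bar z$ are related. For Gaussian $b_j$, their correlation is $U(z)U(z)^{\mathsf T}$.

**Example 1** (*Delay lines*). Let each sensor read the end of a delay line of length $L$, so that $n=pL$ and $H(z)=I_p\otimes(z^{-1},\dots,z^{-L})$. Take $L=2K+1$, and let $\nu$ be uniform on $e^{2\pi\mathrm il/L}$, $l\in[K]$. By orthogonality of the Fourier vectors, $UU^{\mathsf T}=0$ and the $K$ projectors are mutually orthogonal. Hence the system resolves $K$ frequencies.

For other systems, both quantities can be bounded in familiar terms. Let $W_o=\sum_{k\ge0}(A^{\mathsf T})^kC^{\mathsf T}CA^k$ be the observability Gramian.

**Proposition 2.** Let $A$ be stable, and let $\Omega\subset(0,\pi)$ be a closed interval. Suppose that $HH^*\succeq hI$ at $z=e^{\mathrm i\omega}$ for all $\omega\in\Omega$.

1. If $A$ is normal, then $\|UU^{\mathsf T}\|\le2\|C\|/(\sqrt h\sin\omega)$ on this band.
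2. If $\|UU^{\mathsf T}\|\le1/4$ on the band, then a sufficiently fine uniform grid gives $K=|\Omega|h/(9\|W_o\|)$.
3. Let $A=\alpha O$, with $O$ orthogonal and $0<\alpha<1$. If $c_0I\preceq(1-\alpha^2)HH^*\preceq c_1I$ on the unit circle, then one may take $h=c_0/(1-\alpha^2)$, and $\|W_o\|\le c_1$.

*Proof.* See Appendix. ∎

Part 3 describes a uniformly damped oscillator network whose modes, as seen by the sensors, are spread across frequency. For fixed $c_0$, $c_1$, and $\Omega$, it gives $K$ of the order of the ring-down time $1/(1-\alpha)$. The mirror correlation is then $O(K^{-1/2})$.

## IV. Location Recovery Consistency with Fewer Sensors than Sources

We now state the recovery guarantee and its converse.

**Assumption 3** (*Diversity and incoherence conditions*). There are $p\ge2$ sensors, and the columns of $B$ are independent $\mathcal N(0,I_n)$ vectors. Consider the following conditions.

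- (A1) *Frequency diversity:* $(A,C)$ resolves $K$ frequencies under $\nu$.
- (A2) *Mirror incoherence:* $\|U(z)U(z)^{\mathsf T}\|\le\tau\le1/4$ on the support of $\nu$.
- (A3) *Small remainder:* $\|e(z)\|\le\epsilon\rho(z)$ on the support of $\nu$.

Conditions (A1) and (A2) are computed from $(A,C)$. Taking traces shows that together they require $n\ge2pK$.

Condition (A3) concerns the record. It holds with $\epsilon=0$ for a noise-free $N$-periodic steady state, when $\nu$ is supported on $N$th roots of unity. On the unit circle we have $\rho^2\ge qN$. Hence for $q>0$ the unknown boundary states contribute at most $(\|x[0]\|+\|x[N]\|)/\sqrt{qN}$ to $\epsilon$.

For a target share $\eta$, we say that localization *succeeds* if

$$
\{j_i:\eta_i\ge\eta\}\subseteq\hat S\subseteq S. \tag{8}
$$

In particular, $\hat S=S$ when every share is at least $\eta$.

Fix $B$, and let an adversary who knows $(A,B,C)$ choose the waveforms. Then draw the placement uniformly at random, and draw the process noise. Let $\mathcal E(B)$ be the supremum, over waveforms, of the probability that (8) fails for some $e$ obeying (A3).

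**Theorem 4** (*Location recovery for all waveforms*). Fix $p\ge2$ and $\gamma\in(0,1/2)$. Consider a sequence of problems with Gaussian $B$ and $d=0$ that satisfy (A1)–(A2). Suppose that $m\to\infty$, $\eta\to0$, $\tau+\epsilon=o(\eta)$, and

$$
\binom p2K\eta^2\ge\frac{\log m}{(1-2\gamma)^2}, \tag{9}
$$

$$
\log(2s)=o(K\eta^2),\qquad s^2K\log(s/\eta)=o(m). \tag{10}
$$

Then the estimator (6) with $\lambda=(1-\gamma)\eta$ satisfies $\mathbb E\,\mathcal E(B)\to0$.

*Proof.* See Appendix. ∎

The supremum over waveforms is inside the expectation. A typical matrix $B$ therefore works for all waveforms, although the exceptional placements depend on the waveforms.

Condition (10) does not exclude systems with large diversity, because $K$ can be lowered. If $s/\eta=m^{o(1)}$, then (10) holds once we take equality in (9). With $\eta=1/s$ and $K=s^2\log^2m$, the theorem allows as many as $m^{1/4}/\log m$ sources for two sensors. For the networks in Proposition 2(3), the requirement $\tau=o(\eta)$ follows from (9).

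The intensity of the process noise enters only through the shares. White Gaussian process noise with a known covariance $Q\preceq qI$ is covered too. One adds to the record the simulated response to independent noise of covariance $qI-Q$.

Exceptional placements are unavoidable when $p\le s\le m/2$. At each frequency, any $p$ signatures almost surely span $\mathbb C^p$. Hence a noise-free periodic record built from these frequencies can also be generated from a disjoint placement. If one of its sources has share at least $\eta$, no answer satisfies (8) for both explanations.

The next result shows that neither the second sensor nor the constant in (9) can be dispensed with.

**Theorem 5** (*Fundamental limits*).

(a) Let $p=s=1$, $x[0]=0$, and $w=v=0$. For every system $(A,B,C)$, every horizon, and every estimator, some waveform is mislocalized with probability at least $(m-1)/(2m)$ under a uniform placement. It can be taken to be one of the system's impulse responses.

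(b) Let $A$ be stable, $B$ Gaussian, $p\ge2$, and $p+3\le s<m$. Let $\nu$ be uniform on $K$ distinct $N$th roots of unity in the open upper half-plane, at which $UU^{\mathsf T}=0$. Consider noise-free steady states driven by these $K$ tones, with all shares at least $(1-\gamma)/s$, where $\gamma\in(0,1)$. Every estimator satisfies

$$
\sup_u\,\mathbb P[\hat S\ne S]\ge1-\frac{\binom p2K\,(s-p-2)^{-2}+\log2}{\log(m-s+1)}-se^{-\gamma^2K/4}. \tag{11}
$$

The probability is over $B$ and a uniform placement, and the waveforms $u$ do not depend on $B$.

*Proof.* See Appendix. ∎

**Corollary 6** (*Sharp threshold*). Fix $p\ge2$. Consider Example 1 with Gaussian $B$, in noise-free steady state under its $K$ tones, observed over whole periods. Let all shares be at least $(1-s^{-1/2})/s$. Suppose that $s\to\infty$, $\log s=o(\log m)$, and

$$
\frac{\binom p2K}{s^2\log m}\to\kappa\in(0,\infty).
$$

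If $\kappa>1$, then (6) with a suitable threshold recovers $S$ with $\mathbb E\,\mathcal E(B)\to0$. If $\kappa<1$, then every estimator has worst-case error at least $1-\kappa-o(1)$.

*Proof.* Here $\tau=\epsilon=0$. Apply Theorem 4 with a small fixed $\gamma$, and (11) with $\gamma=s^{-1/2}$. ∎

In this regime exhaustive search cannot improve on the threshold of (6). Nor does knowledge of the system let the adversary raise it.

### A. Extension to arbitrary disturbances

When the waveforms do not depend on $B$, we can fix the placement, allow any disturbance $d$, and remove the restrictions (10). A constant mirror correlation is also permitted. Define

$$
t(x)=(1+\tau)\left(\sqrt{\frac{x}{\binom p2K}}+\frac{x}{pK}\right).
$$

**Theorem 7** (*Finite-sample bounds*). Let $B$ be Gaussian and assume (A1)–(A2). Fix the placement, the waveforms, and $d$. Suppose that the record is independent of the inactive columns of $B$. For $\delta,\gamma\in(0,1)$, the following hold.

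(a) *(No false inclusion)* With probability at least $1-\delta$, every $j\notin S$ has $\hat\eta_j\le t(\log(m/\delta))$.

(b) *(No false exclusion)* Put $x=\log(2s/\delta)$. Outside an event of probability $\delta$, (A3) implies

$$
\hat\eta_{j_i}\ge(1-3\tau-\gamma)\eta_i-4\epsilon-c\,t(x)-\frac{cx}{\gamma K}\qquad\text{for all }i\in[s].
$$

*Proof.* See Appendix. ∎

The false-inclusion level does not depend on the size or the spectrum of the disturbance. For two sensors, suppose that all shares are at least $\eta$ and that $\epsilon\le\eta/128$. Take $\gamma=1/32$ and $\lambda=\eta/8$. Then

$$
K\ge c\,\eta^{-2}\log(m/\delta) \tag{12}
$$

ensures that, outside an event of probability $2\delta$, (A3) implies $\hat S=S$.

### B. Mutual incoherence for a given system

We now drop the Gaussian assumption. Let $g_j(z)$ be the columns of any given transfer matrix, after any output weighting. Put $Q_j=\Pi(g_j)-I/p$. Let $\mu$ be the smallest number such that every complex function $f$ satisfies

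$$
\frac1{m(m-1)}\sum_{j}\sum_{k\ne l}\Big|\!\int\! f\,g_k^*Q_jg_l\,d\nu\Big|^2
+\frac1m\sum_j\sum_{k\ne j}\Big|\!\int\! f\,g_k^*Q_jg_k\,d\nu\Big|^2\le\mu\!\int\!|f|^2d\nu. \tag{13}
$$

This is the largest eigenvalue of an explicit matrix indexed by the frequencies. Unlike the incoherence condition in [1], it does not involve the unknown set $S$.

**Theorem 8** (*Deterministic condition*). Suppose that $Y=\sum_iu_ig_{j_i}$ and that the placement is uniform. Let $\hat E_j=\int Y^*Q_jY\,d\nu$. Set $E_{j_i}=(1-1/p)\int|u_i|^2\|g_{j_i}\|^2d\nu$, and $E_j=0$ for $j\notin S$. For all waveforms $u=(u_1,\dots,u_s)$,

$$
\mathbb E\sum_{j=1}^m(\hat E_j-E_j)^2\le\mu s^2\int\|u(z)\|^4d\nu. \tag{14}
$$

Consequently, $\{j:\hat E_j>\lambda\}$ is contained in $S$ and contains every $j$ with $E_j\ge2\lambda$, except with probability at most $\mu s^2\lambda^{-2}\int\|u\|^4d\nu$.

*Proof.* See Appendix. ∎

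## V. Examples

We illustrate the results with two analytical examples.

*(Phase-locked forced oscillations)* Take two delay lines of length $L$, a Gaussian $B$, zero initial state, and no noise. Let $u_i[k]=\cos(\omega_0k+\varphi_i)$, with a common frequency $\omega_0\in[\pi/4,3\pi/4]$ and arbitrary fixed phases. In steady state these inputs occupy a single frequency, but their onset is broadband.

Put $r=1+1/L$, and let $\nu$ be uniform on the points $re^{2\pi\mathrm il/L}$ with argument in $[\pi/4,3\pi/4]$. There $HH^*\succeq e^{-2}LI$, and summing a geometric series gives $\tau\le2e^2/L$. The argument for Proposition 2(2), with the discrete Parseval identity, gives $K\ge L/c$. Also,

$$
u_i(z)=\frac z2\left(\frac{e^{\mathrm i\varphi_i}}{z-e^{\mathrm i\omega_0}}+\frac{e^{-\mathrm i\varphi_i}}{z-e^{-\mathrm i\omega_0}}\right)+O(Lr^{-N}).
$$

The modulus of the second fraction is at most $\sqrt7/3$ times that of the first. Hence every share is at least $1/(cs)$ when $N\ge cL\log L$. Finally, $\|e\|\le r^{1-N}sL\max_i\|b_{j_i}\|$. By (12), two sensors locate all $s$ oscillations with probability at least $1-3\delta$, provided that $L\ge cs^2\log(m/\delta)$ and $N\ge cL\log L$.

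*(A transmission line)* Place sensors at the two ends $\pm L$ of a lossless line without reflections. Place the candidates at integer positions $n_j\in(-L,L)$ whose sums of four terms are distinct up to order. Then $g_j(z)=z^{-L}(z^{n_j},z^{-n_j})^{\mathsf T}$, and at $z=e^{\mathrm i\omega}$,

$$
g_k^*Q_jg_l=\cos\big((2n_j-n_k-n_l)\omega\big).
$$

The integers $|2n_j-n_k-n_l|$ that occur in (13) are nonzero. Each occurs at most four times in the first sum and twice in the second. Let $\nu$ be uniform on the $N$th roots of unity, with $N>8L$. Bessel's inequality then gives $\mu\le3/m$.

Now take any $N$-periodic inputs in noise-free steady state, with $\|u(z)\|\le1$ and $\int|u_i|^2d\nu\ge1/(cs)$. By Theorem 8, the two sensors localize them exactly at all but an $O(s^4/m)$ fraction of placements.

## VI. Conclusions

Locating unknown inputs can require far fewer sensors than reconstructing them. For Gaussian input matrices with enough frequency diversity, two sensors locate many broadband sources at almost all placements, even against waveforms designed from the system. One sensor cannot do so for any system. For periodically forced delay lines with $\log s=o(\log m)$, the exact threshold is $\binom p2K=s^2\log m$.

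These results need many modes and a known model, and they do not cover a single sinusoid in steady state. The converse shows that (9) cannot be improved in terms of $K$ alone. It does not determine the threshold of every individual system. That question, and the rate (1) for structured input matrices, remain open.

## References

[1] R. Anguluri, L. Sankar, and O. Kosut, "Localization and estimation of unknown forced inputs: A group LASSO approach," arXiv:2201.07907, 2022.

[2] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] K. Poe, E. Mallada, and R. Vidal, "Necessary and sufficient conditions for simultaneous state and input recovery of linear systems with sparse inputs by $\ell_1$-minimization," arXiv:2304.05526, 2023.

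[5] K. Poe, E. Mallada, and R. Vidal, "Invertibility of discrete-time linear systems with sparse inputs," arXiv:2403.20294, 2024.

[6] K. Sun, "Identifiability limits of forced oscillation sources in power systems," arXiv:2610.00356, 2026.

[7] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247, 2019.

[8] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[9] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[10] C. Soares and S. M. Jesus, "Broadband matched-field processing: Coherent and incoherent approaches," *J. Acoust. Soc. Am.*, vol. 113, 2003.

[11] C. Knapp and G. Carter, "The generalized correlation method for estimation of time delay," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

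[12] Ö. Yılmaz and S. Rickard, "Blind separation of speech mixtures via time-frequency masking," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[13] L. Li, F. Li, and T. J. Cui, "Subwavelength imaging of sparse broadband sources surrounded by an open disordered medium from a single antenna," arXiv:1401.3810, 2014.

[14] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[15] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

[16] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[17] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Struct. Algorithms*, vol. 47, 2015.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

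## VII. Appendix

### A. Calculations at a single frequency

Call a centered Gaussian vector $g\in\mathbb C^p$ *admissible* if $\mathbb Egg^*=I$ and $\|\mathbb Egg^{\mathsf T}\|\le\tau\le1/4$. Under (A2), the vectors $g_0(z),\dots,g_m(z)$ are independent and admissible. A linear combination of them with a unit coefficient vector is also admissible.

For a unit vector $a$, the variance of $\operatorname{Re}a^*g$ is $\frac12(1+\operatorname{Re}a^*\mathbb E[gg^{\mathsf T}]\bar a)$. Hence the covariance $\Sigma$ of $g$ as a vector in $\mathbb R^{2p}$ satisfies

$$
(1-\tau)I\preceq2\Sigma\preceq(1+\tau)I. \tag{15}
$$

We use the Gaussian moment bounds $\mathbb E\|g\|^4\le3p^2$ and $\mathbb E\|g\|^6\le15p^3$. The distance between two rank-one projectors is the sine of the angle between their ranges. Therefore, for $y\ne0$ and any $y'$,

$$
\|\Pi(y)-\Pi(y')\|\le\min\{1,\|y-y'\|/\|y\|\}. \tag{16}
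$$

**Lemma 9.** Let $g$ be admissible.

(a) Let $D$ be Hermitian, with $\|D\|_F^2\le1/(p(p-1))$ and $\|D\|\le1/p$. If $\beta\ge0$ and $\bar\beta=(1+\tau)\beta<p$, then

$$
\log\mathbb Ee^{\beta(g^*Dg-\operatorname{tr}D)}\le\frac{\bar\beta^2}{2p(p-1)(1-\bar\beta/p)}.
$$

In particular, this bounds $\log\mathbb Ee^{\beta\phi(g,y)}$ for every fixed $y$.

(b) For $\rho>0$ and $d\in\mathbb C^p$,

$$
\frac1{(p-1+\tau)\rho^2+\|d\|^2}\le\mathbb E\|\rho g+d\|^{-2}\le\frac4{3(p-1)\rho^2}.
$$

*Proof.* (a) Write $g^*Dg=\xi^{\mathsf T}Q\xi$, with $\xi\sim\mathcal N(0,I_{2p})$. By (15), $\|Q\|_F^2\le\frac12(1+\tau)^2\|D\|_F^2$ and $\|Q\|\le\frac12(1+\tau)\|D\|$. Diagonalize $Q$ and use $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$.

(b) By (15), we can write $\rho g+d=y'+\xi$, where $\xi\sim\mathcal{CN}(0,(1-\tau)\rho^2I)$ is independent of $y'$ and $\mathbb E\|y'\|^2=\|d\|^2+p\tau\rho^2$. Given $y'$, the variable $\|y'+\xi\|^2/((1-\tau)\rho^2)$ is a Gamma variable of shape $p+X$, where $X$ is Poisson with mean $\|y'\|^2/((1-\tau)\rho^2)$. Thus

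$$
\mathbb E\|\rho g+d\|^{-2}=\frac1{(1-\tau)\rho^2}\,\mathbb E\frac1{p-1+X}.
$$

Jensen's inequality gives the lower bound, and $X\ge0$ gives the upper bound. ∎

The next lemma shows that no interference independent of a signature can cancel the bias toward it.

**Lemma 10.** Let $g$ be admissible, fix $r\in\mathbb C^p$, and put $f=g^*\Pi(g+r)g$. Then

$$
\mathbb Ef-1\ge(p-1)(p-1-2\tau)\,\mathbb E\|g+r\|^{-2}, \tag{17}
$$

$$
\mathbb Ef^2\le24+1920\,p\,(\mathbb Ef-1). \tag{18}
$$

Moreover, let $g_0,\dots,g_s$ be independent and admissible, and let $a\in\mathbb C^{s+1}$ and $d\in\mathbb C^p$ be fixed. Then

$$
\mathbb E\,\phi\Big(g_i,\sum_la_lg_l+d\Big)\ge(1-3\tau)\frac{|a_i|^2}{\|a\|^2+\|d\|^2/(p-1)}. \tag{19}
$$

*Proof.* By the Takagi factorization, a unitary change of coordinates gives $\mathbb Egg^{\mathsf T}=\operatorname{diag}(\tau_k)$, with $0\le\tau_k\le\tau$. Using Wirtinger derivatives, put $D_k=\partial_k+\tau_k\bar\partial_k$ and $\bar D_k=\bar\partial_k+\tau_k\partial_k$. Gaussian integration by parts reads $\mathbb E[\bar g_kF]=\mathbb E[D_kF]$ and $\mathbb E[g_kF]=\mathbb E[\bar D_kF]$.

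Let $y=g+r$, $R=\|y\|^2$, and $F_{kl}=y_k\bar y_l/R$, so that $f=\sum_{k,l}\bar g_kg_lF_{kl}$. The first and second derivatives of $F_{kl}$ are $O(R^{-1/2})$ and $O(R^{-1})$. In real dimension $2p\ge4$ they are also its weak derivatives. Integrating by parts twice gives

$$
\mathbb Ef=1+\mathbb E\sum_{k,l}D_k\bar D_lF_{kl}.
$$

Put $\zeta=\sum_l\tau_ly_l^2/R$ and $\chi=\sum_l\tau_l^2|y_l|^2/R$. Direct differentiation gives

$$
V_k:=\sum_l\bar D_lF_{kl}=\frac{(p-1)y_k+\tau_k\bar y_k-y_k\bar\zeta}{R},
$$

$$
R\sum_k\partial_kV_k=(p-1)^2-(p-1)\bar\zeta,\qquad
R\sum_k\tau_k\bar\partial_kV_k=-(p-1)\zeta+2|\zeta|^2+\sum_k\tau_k^2-3\chi .
$$

Since $\chi\le\max_k\tau_k^2$, we have $\sum_k\tau_k^2-3\chi\ge-2\tau^2$. Since $|\zeta|\le\tau\le(p-1)/2$, we have $2|\zeta|^2-2(p-1)\operatorname{Re}\zeta\ge2\tau^2-2(p-1)\tau$. The sum of the two expressions above is therefore at least $(p-1)(p-1-2\tau)$. This proves (17).

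For $r\ne0$, (16) gives $\sqrt f\le\|\Pi(r)g\|+\|g\|\min\{1,\|g\|/\|r\|\}$. Hence

$$
\mathbb Ef^2\le24+8\min\{3p^2,15p^3/\|r\|^2\}\le24+\frac{240p^3}{p+\|r\|^2}.
$$

The final bound also holds for $r=0$. By (17) and Jensen's inequality, $\mathbb Ef-1\ge p^2/(8(p+\|r\|^2))$. This proves (18).

Both sides of (19) vanish if $a_i=0$. Otherwise, condition on the other vectors, divide the sum by $a_i$, and apply (17). Then average and use Lemma 9(b). The left side of (19) equals $(\mathbb Ef-1)/(p-1)$, so it is at least

$$
\frac{(p-1-2\tau)|a_i|^2}{(p-1+\tau)\|a\|^2+\|d\|^2}.
$$

Finally, $(p-1-2\tau)/(p-1+\tau)\ge1-3\tau$. ∎

### B. Proofs of the results in Sections III and IV

**Proof of Theorem 4.** The adversary must use the same waveforms at many placements. At each frequency it controls only $s$ complex numbers, and we show that these cannot spoil a fixed fraction of many disjoint placements. Implicit constants may depend on $p$ and $\gamma$.

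*Step 1: Reduction to disjoint placements.* Let $M=\lfloor m/(2s)\rfloor$. Permute $[m]$ uniformly at random and cut the first $Ms$ entries into placements $J_1,\dots,J_M$. Call the remaining indices the *pool*. Give each placement an independent copy of the process noise.

For given waveforms, call $J_t$ *spoiled* if some $e$ obeying (A3) causes one of the following errors:

- a false inclusion of an index from the pool;
- a missed source of share at least $\eta$.

Each $J_t$ is uniform. Given $J_t$ and its noise, any specified index outside $J_t$ lies in the pool with probability $(m-Ms)/(m-s)\ge1/2$. Hence, for every $B$ and all waveforms, the failure probability is at most twice the expected fraction of spoiled placements. Moving the supremum inside the expectation gives

$$
\mathbb E\,\mathcal E(B)\le\frac2M\,\mathbb E\sup_u\#\{t:J_t\text{ is spoiled}\}. \tag{20}
$$

The columns are exchangeable, so we may now fix the permutation. Fix $\delta\in(0,1)$ and put $\ell=\lceil\delta M\rceil$. It suffices to show that, with probability tending to one, no waveforms cause either type of error at $\ell$ placements. Then (20) is at most $4\delta+o(1)$, and $\delta$ is arbitrary.

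*Step 2: Discretization at one frequency.* For a placement, write $G=[g_0,g_{j_1},\dots,g_{j_s}]$ at the frequency $z$. If $\rho(z)=0$, this frequency contributes zero to every score and every share. Otherwise,

$$
Y/\rho=Ga'+e',\qquad a'=(\sigma,u_1,\dots,u_s)^{\mathsf T}/\rho,\qquad\|a'\|=1,\quad\|e'\|\le\epsilon.
$$

The vector $a'$ is common to all placements.

Let $\mathcal A$ be a net of the unit sphere of $\mathbb C^{s+1}$ with radius $\epsilon_0=\eta^2/\sqrt s$. Put $\Lambda=|\mathcal A|+1$. We can arrange that $\log\Lambda=O(s\log(s/\eta))$. By (10), $\ell\to\infty$ and

$$
K\log\Lambda=o(\ell). \tag{21}
$$

For $a\in\mathcal A$, the suprema and infima below range over unit vectors $a'$ with $\|a'-a\|\le\epsilon_0$, and over $\|e'\|\le\epsilon$. By (16),

$$
\sup\|\Pi(Ga'+e')-\Pi(Ga)\|\le\Delta:=\frac{\epsilon_0\|G\|_F+\epsilon}{\|Ga\|}.
$$

Both $\mathbb E\|G\|_F^2$ and $\mathbb E[\|g_{j_i}\|^4\|G\|_F^2]$ are $O(s)$. The Cauchy–Schwarz inequality and Lemma 9(b) therefore give, uniformly in $z$, $a$, and $i$,

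$$
\mathbb E\Delta+\mathbb E\big[\|g_{j_i}\|^2\Delta\big]=O(\eta^2+\epsilon)=o(\eta). \tag{22}
$$

*Step 3: False inclusions.* Put $\beta=p(p-1)\lambda$, which tends to zero. Define $\phi_a^+(g,G)=\sup\phi(g,Ga'+e')$.

By (15), $Ga$ is the image of some $\xi\sim\mathcal{CN}(0,I)$ under a real-linear map within distance $\tau$ of the identity. So $\|\Pi(Ga)-\Pi(\xi)\|\le\tau$. Since $|\phi(g,\cdot)|\le\|g\|^2$, the mean value theorem and (22) give, for every fixed $g$,

$$
\mathbb E_Ge^{\beta\phi_a^+(g,G)}\le\Psi(g):=\mathbb E_\xi e^{\beta\phi(g,\xi)}+\beta\Delta_0\|g\|^2e^{\beta\|g\|^2}.
$$

Here $\Delta_0=o(\eta)$ is a uniform bound on $\tau+\mathbb E\Delta$. The function $\Psi$ does not depend on $a$. Also $\Psi\ge1$, because $\mathbb E\,\Pi(\xi)=I/p$.

Condition on the pool columns. Fix $\ell$ placements, relabeled $1,\dots,\ell$, and pool indices $k_1,\dots,k_\ell$, with repetitions allowed. Define

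$$
\psi_z=\max\Big\{0,\ \max_{a\in\mathcal A}\ \beta\sum_{t=1}^\ell\phi_a^+\big(g_{k_t}(z),G_t(z)\big)\Big\}.
$$

If some waveforms cause the inclusion of $k_t$ at $J_t$ for every $t$, then $\int\psi_z\,d\nu\ge\beta\ell\lambda$. The matrices $G_t(z)$ are independent, so $\mathbb Ee^{\psi_z}\le\Lambda\prod_t\Psi(g_{k_t}(z))$.

Apply Lemma 1 to the columns and noise vectors of these placements. By Markov's inequality, the event just described has conditional probability at most $\Lambda^K\prod_tZ_{k_t}$, where

$$
Z_k=\exp\Big(K\!\int\log\Psi(g_k(z))\,d\nu-K\beta\lambda\Big).
$$

Let $Z$ be the sum of $Z_k$ over the pool. Summing over the indices and the placements bounds the conditional probability of $\ell$ false inclusions by

$$
\binom M\ell\Lambda^KZ^\ell\le\Lambda^K(3Z/\delta)^\ell. \tag{23}
$$

We now apply Lemma 1 a second time, to a pool column. By Lemma 9(a), and because $\beta\Delta_0=o(\beta^2)$,

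$$
\log\mathbb E\Psi(g_k(z))\le(1+o(1))\frac{\beta^2}{2p(p-1)}.
$$

Hence

$$
\mathbb EZ\le m\exp\Big(-(1-o(1))\tbinom p2K\lambda^2\Big).
$$

By (9), $\binom p2K\lambda^2\ge\big(\frac{1-\gamma}{1-2\gamma}\big)^2\log m$, so $\mathbb EZ\to0$. Thus $3Z/\delta\le1/2$ with probability tending to one. On that event, (23) tends to zero by (21).

*Step 4: Missed sources.* Define

$$
\phi_{a,i}^-(G)=\inf\big\{\phi(g_{j_i},Ga'+e')-|a_i'|^2\big\}.
$$

By (19) and (22), $\mathbb E\phi_{a,i}^-\ge-3\tau-2\epsilon_0-o(\eta)=-o(\eta)$. Also $|\phi_{a,i}^-|\le1+\|g_{j_i}\|^2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then gives a constant $c_p\ge1$ such that

$$
\mathbb Ee^{-\beta\phi_{a,i}^-}\le\exp\big(o(\eta)\beta+c_p\beta^2\big)\qquad\text{for }0\le\beta\le1/4.
$$

Now take $\beta=\gamma\eta/(2c_p)$. Fix $\ell$ placements and source labels $i_1,\dots,i_\ell\in[s]$, and put

$$
\psi_z=\max\Big\{0,\ \max_{a\in\mathcal A}\Big(-\beta\sum_{t=1}^\ell\phi_{a,i_t}^-(G_t(z))\Big)\Big\}.
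$$

A missed source satisfies $\hat\eta_{j_i}-\eta_i\le-\gamma\eta$. Hence missing all the selected sources requires $\int\psi_z\,d\nu\ge\beta\ell\gamma\eta$. As in Step 3, Lemma 1 bounds the probability of this event by $\Lambda^K\exp(-\ell K\gamma^2\eta^2/(5c_p))$ for large $m$. The union over placements and labels has probability at most

$$
\Lambda^K\Big(\frac{3s}\delta\,e^{-K\gamma^2\eta^2/(5c_p)}\Big)^\ell.
$$

This tends to zero by (10) and (21). ∎

**Proof of Theorem 5.** *Part (a).* Let $h_j$ be the scalar impulse response from location $j$. Convolution commutes, so the waveform $h_k$ at location $j$ produces the same record as $h_j$ at location $k$. For $j\ne k$, the error probabilities in these two experiments sum to at least one. The sum over all $m^2$ experiments is therefore at least $\binom m2$. Some waveform $h_k$ thus has average error at least $(m-1)/(2m)$.

*Part (b).* At the tones $z_1,\dots,z_K$, draw $u(z_l)=e^{\theta_l}\xi_l$. Here $\xi_l\sim\mathcal{CN}(0,I_s)$, $\theta_l$ is uniform on $[-T,T]$, and all these variables are independent. The real waveforms $u[k]=\frac2N\operatorname{Re}\sum_lu(z_l)z_l^k$ have these coefficients.

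Each share is an average of $K$ independent nonnegative variables with mean $1/s$ and second moment at most $2/s^2$. By $e^{-x}\le1-x+x^2/2$ and Chernoff's bound, it falls below $(1-\gamma)/s$ with probability at most $e^{-\gamma^2K/4}$. This accounts for the last term in (11). It remains to bound the Bayes error as $T\to\infty$.

The record is determined by the vectors $Y(z_l)$. Given $B$, $J$, and the $\xi_l$, the variable $\log\|Y(z_l)\|$ is a fixed translate of $\theta_l$. Replacing it by $\theta_l$ changes the joint law by a total variation distance that vanishes as $T\to\infty$. We may therefore assume that only the directions of the $Y(z_l)$ are observed.

Reveal $j_2,\dots,j_s$, so that $j_1$ is uniform on $m-s+1$ indices. At one tone, write $g=g_{j_1}$, $\Gamma=\sum_{i\ge2}g_{j_i}g_{j_i}^*$, and $t=g^*\Gamma^{-1}g$. The observed direction is that of a $\mathcal{CN}(0,\Gamma+gg^*)$ vector. As a reference law, take the direction of a $\mathcal{CN}(0,\Gamma)$ vector, which does not depend on $j_1$.

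An invertible linear map acts bijectively on directions, and one such map takes these two covariances to $I$ and $\operatorname{diag}((1+t)^{-1},1,\dots,1)$. The first direction is then uniform. The second has density $(1+t)(1+t\zeta)^{-p}$ with respect to the uniform law, where $\zeta$ is the squared modulus of the first coordinate. The Kullback–Leibler divergence is therefore

$$
\mathcal D(t)=p\,\mathbb E\log(1+t\zeta)-\log(1+t),\qquad\zeta\sim\operatorname{Beta}(1,p-1).
$$

Since $\mathbb E\zeta=1/p$ and $\mathbb E\zeta^2=2/(p(p+1))$,

$$
\mathcal D'(t)=p\,\mathbb E\frac{t\zeta(1-\zeta)}{(1+t\zeta)(1+t)}\le\frac{p-1}{p+1}\,t,
\qquad\text{so}\qquad
\mathcal D(t)\le\frac{p-1}{2(p+1)}\,t^2.
$$

The matrix $\Gamma$ is complex Wishart with $s-1$ degrees of freedom. Hence $t$ is a ratio of independent Gamma variables of shapes $p$ and $s-p$, and

$$
\mathbb Et^2=\frac{p(p+1)}{(s-p-1)(s-p-2)}.
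$$

Given $B$ and $J$, the directions at different tones are independent. The conditional mutual information between $j_1$ and the directions, given $B$ and $j_2,\dots,j_s$, is thus at most $\binom p2K(s-p-2)^{-2}$. Fano's inequality gives (11). ∎

**Proof of Theorem 7.** *Part (a).* Condition on the record. For $j\notin S$, Lemmas 1 and 9(a) show that $X=K\hat\eta_j/(1+\tau)$ satisfies

$$
\log\mathbb Ee^{\beta X}\le\frac{K\beta^2}{2p(p-1)(1-\beta/p)},\qquad0\le\beta<p.
$$

A bound of the form $\log\mathbb Ee^{\beta X}\le V\beta^2/(2(1-b\beta))$ implies $\mathbb P[X>\sqrt{2Vx}+bx]\le e^{-x}$ [18, Sec. 2.4]. Thus $\mathbb P[\hat\eta_j>t(x)]\le e^{-x}$. A union bound proves (a).

*Part (b).* Fix $i$ and write $g=g_{j_i}$. Let $Y^\circ=Y-e$, and put

$$
f=g^*\Pi(Y^\circ)g,\qquad f^-=\inf_{\|e'\|\le\epsilon\rho}g^*\Pi(Y^\circ+e')g.
$$

Under (A3),

$$
\hat\eta_{j_i}\ge\frac{\int f^-d\nu-1}{p-1}-\frac{\int\|g\|^2d\nu-p}{p(p-1)}. \tag{24}
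$$

The argument for (a), with $D=I/(p(p-1))$, shows that the last fraction is at most $t(x)$, except with probability $e^{-x}$.

Let $\theta=\int(\mathbb Ef-1)\,d\nu/(p-1)$. By (19), $\theta\ge(1-3\tau)\eta_i$. By (16), Lemma 9(b), and the Cauchy–Schwarz inequality,

$$
\mathbb E(f-f^-)\le\frac{2\epsilon p}{\sqrt{p-1}}\le4\epsilon(p-1).
$$

We have $0\le f^-\le f$. Apply (18) conditionally where $u_i(z)\ne0$, and use $\mathbb Ef^2\le3$ elsewhere. This gives $V:=\int\mathbb E(f^-)^2d\nu\le c(1+p^2\theta)$.

Since $f^-\ge0$, we have $\log\mathbb Ee^{-\beta f^-}\le-\beta\,\mathbb Ef^-+\beta^2\mathbb E(f^-)^2/2$ for every $\beta\ge0$. Lemma 1 and Chernoff's bound show that, except with probability $e^{-x}$,

$$
\frac{\int f^-d\nu-1}{p-1}\ge\theta-4\epsilon-\frac{\sqrt{2Vx/K}}{p-1}\ge(1-\gamma)\theta-4\epsilon-c\,t(x)-\frac{cx}{\gamma K}.
$$

Substitute this in (24) and take a union bound over the $s$ sources. ∎

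**Proof of Theorem 8.** Expanding $Y^*Q_jY$ writes the vector $(\hat E_j-E_j)_j$ as $\sum_{i,i'}X^{ii'}$. The entries of $X^{ii'}$ are $\int\bar u_iu_{i'}\,g_{j_i}^*Q_jg_{j_{i'}}\,d\nu$, except that the entry $j=j_i$ of $X^{ii}$ is replaced by zero.

Each $j_i$ is uniform, and each pair $(j_i,j_{i'})$ with $i\ne i'$ is uniform among ordered pairs of distinct indices. Hence (13) gives $\mathbb E\|X^{ii'}\|^2\le\mu\int|u_iu_{i'}|^2d\nu$. Now use $\|\sum X^{ii'}\|^2\le s^2\sum\|X^{ii'}\|^2$ to obtain (14). Markov's inequality gives the last assertion. ∎

**Proof of Proposition 2.** *Part 1.* Let $R=(zI-A)^{-1}$. Since $A$ is real and normal, $R$ and $R^{\mathsf T}$ share an orthonormal eigenbasis. Their eigenvalues are $(z-\zeta)^{-1}$ and $(z-\bar\zeta)^{-1}$, where $\zeta$ ranges over the eigenvalues of $A$. One of $\zeta$ and $\bar\zeta$ lies in the closed lower half-plane, at distance at least $\sin\omega$ from $z$. Hence $RR^{\mathsf T}=RD_1+D_2R^{\mathsf T}$, with $\|D_1\|,\|D_2\|\le1/\sin\omega$. Therefore

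$$
UU^{\mathsf T}=UD_1C^{\mathsf T}W^{\mathsf T}+WCD_2U^{\mathsf T}.
$$

The claim follows from $\|U\|=1$ and $\|W\|\le h^{-1/2}$.

*Part 2.* The real matrix that stacks $\operatorname{Re}U$ and $\operatorname{Im}U$ has row Gram matrix $\Sigma$, as in (15). So for real $b$,

$$
\|Pb\|^2\le\frac83\|Ub\|^2\le\frac8{3h}\|Hb\|^2.
$$

Parseval's identity gives $\int_0^\pi\|H(e^{\mathrm i\omega})b\|^2d\omega=\pi\,b^{\mathsf T}W_ob$. The Riemann sums of $H^*H$ converge, and $8\pi/3<9$. This proves the claim.

*Part 3.* The value of $h$ is immediate. Let $\mathsf E$ be the spectral measure of $O$, and put $d\mathsf M=C\,d\mathsf E\,C^{\mathsf T}$. Then $(1-\alpha^2)HH^*$ is the Poisson average of $\mathsf M$ at radius $\alpha$.

Take vectors $a_k\in\mathbb C^p$ with $\sum_{k\ge0}\|a_k\|^2=1$, and let $\hat a(\zeta)=\sum_ka_k\zeta^k$. The Poisson formula for $\hat a$ and Jensen's inequality give

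$$
\Big\|\sum_k(A^{\mathsf T})^kC^{\mathsf T}a_k\Big\|^2
=\int\hat a(\alpha e^{-\mathrm i\theta})^*\,d\mathsf M(\theta)\,\hat a(\alpha e^{-\mathrm i\theta})
\le c_1\int_0^{2\pi}\|\hat a(e^{-\mathrm i\omega})\|^2\frac{d\omega}{2\pi}=c_1.
$$

The supremum of the left side over such sequences is $\|W_o\|$. ∎
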